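# How Much Information Does Another Step Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A superposition code stores a set of $k$ out of $N$ features as a sum of $k$ vectors in $\mathbb R^d$. Gadzinski and Mocanu observed that, on a random dictionary, three steps of a greedy decoder read about twice as many bits per dimension as one step, and that further steps add little. We ask what $T$ steps can read when the dictionary is designed for the decoder. We consider decoders that, at each step, threshold one linear score per feature and keep everything they select. For fixed $T$ and $k\approx N^\eta$ with $0<\eta<1$, we prove that the least sufficient dimension is

$$d=k\,(\ln N)^{2^{1-T}+o(1)}.$$

Each additional step thus takes a square root of the logarithmic overhead, and two steps already read an unbounded number of bits per dimension. Below this threshold, the optimal fraction of unread features is of order $(k/d)^{2^T-1}$. The construction uses hashing. Our main contribution is the converse, which holds for every real dictionary, all readout weights and arbitrary feedback from earlier selections, with no assumption on noise, precision or margins.

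## 1 Introduction

A working hypothesis in interpretability is that an activation vector has the form $y=Fx$, where $x$ is a sparse vector of features and the columns of the dictionary $F$ are their codewords. A sparse autoencoder estimates $x$ by one matrix-vector product followed by a threshold. A more expensive decoder can subtract the features it has found and look again.

Gadzinski & Mocanu compared these options when $x$ is the indicator of a uniformly random $k$-subset of $[N]$. For Rademacher dictionaries, they proved that top-$k$ decoding needs $d\ge(2-o(1))k\ln N$. They also introduced **generalized matching pursuit** (gMP), which selects and subtracts features in $T$ batches. In their experiments, $T=3$ roughly halves the required dimension, and larger $T$ helps little. They give an informal argument that many simple decoders should be limited to one bit per dimension.

However, a network that learns its dictionary can adapt it to the computation that will read it. It is therefore natural to ask whether these diminishing returns come from the decoder or from the random dictionary. How much information can $T$ steps read from the best possible code?

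### 1.1 Contributions

We answer this question for a class of decoders that we call *pursuits*. It contains threshold decoding, top-$k$ and gMP, together with their versions that learn separate weights for each step.

1. We construct unit-norm dictionaries of dimension $O(k(\ln N)^{2^{1-T}})$ that are decoded in $T$ steps (Proposition 1). The decoder is gMP with unequal batches and a coordinatewise reweighting of the residual.

2. We prove that no dictionary and no $T$-step pursuit can improve on this by more than a factor $O((\ln\ln N)^{2^{1-T}})$ (Proposition 2). Below the threshold, we determine the optimal fraction of unread features up to a factor depending only on $T$.

3. We deduce that reaching $d=O(k)$ takes $(1+o(1))\log_2\ln\ln N$ steps (Corollary 3).

Table 1 shows the first cases.

| Steps | Dimensions needed | Bits per dimension | Unread fraction below threshold |
|---|---|---|---|
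| 1 | $k\ln N$ | $1$ | $k/d$ |
| 2 | $k(\ln N)^{1/2}$ | $(\ln N)^{1/2}$ | $(k/d)^3$ |
| 3 | $k(\ln N)^{1/4}$ | $(\ln N)^{3/4}$ | $(k/d)^7$ |
| 4 | $k(\ln N)^{1/8}$ | $(\ln N)^{7/8}$ | $(k/d)^{15}$ |

Table 1: Optimal orders over all dictionaries and pursuits for $k\approx N^\eta$. The middle columns are determined up to powers of $\ln\ln N$, and the last up to constants.

### 1.2 Relation to Other Work

Most recent theory of superposition concerns a single step. Vompa (2026) and Ivanitskiy et al. (2026) give recovery guarantees for one-step readouts, and Li et al. (2026) find sharp thresholds for a layer of threshold gates on a Gaussian dictionary. The closest lower bound over all dictionaries that we know of is due to Garg et al. (2026). Using rank bounds and Turán's theorem, they show that one linear or threshold readout needs nearly $k^2$ dimensions to succeed on *every* sparse input. Our converse concerns typical inputs and any number of steps.

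The ingredients of our construction are known. Hashing features into buckets and peeling off isolated ones underlies Sudocodes (Sarvotham et al., 2006) and invertible Bloom lookup tables (Goodrich & Mitzenmacher, 2011). A sparse first phase followed by a dense second phase appears in Sudocodes and in Ma et al. (2014). Quadratic tests for isolation are used in streaming algorithms (Ganguly, 2007). Doubly exponential decay of the unresolved items occurs in multilevel hashing (Broder & Karlin, 1990) and parallel peeling (Jiang et al., 2014).

Jiang et al. also prove a lower bound on the number of rounds, for peeling on random hypergraphs. We are not aware of an earlier tradeoff between decoding steps and dimension that holds for arbitrary dictionaries. Ours uses hyperplane counting from learning theory and the blowing-up method of Ahlswede et al. (1976).

### 1.3 Structure of This Work

- Section 2 defines the code and the decoders.
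- Section 3 recalls a counting bound and gives a heuristic for the exponent $2^{1-T}$.
- Section 4 states the main results.
- Section 5 shows that the gain from extra steps survives noise.

The propositions are proved in the appendices.

## 2 Superposition Codes and Pursuits

Let $F\in\mathbb R^{d\times N}$ have columns $f_1,\dots,f_N$. The message is a uniformly random $k$-subset $S\subseteq[N]$, and its code is

$$Y=\sum_{i\in S}f_i .$$

Features in $S$ are *active*. The entropy of the message is $H=\ln\binom Nk$, which has order $k\ln N$ when $k\le N^\eta$ for a fixed $\eta<1$.

Throughout, we write $\gamma=2^{1-T}$. We assume that $N$ exceeds a sufficiently large absolute constant and that

$$(\ln N)^{13T}\le k\le N(\ln N)^{-13T}.\tag{1}$$

### 2.1 Weighted Generalized Matching Pursuit

Our upper bounds use the following decoder.

> **Input:** code $y$, dictionary $F$, batch sizes $k_1,\dots,k_T$, diagonal matrices $A_1,\dots,A_T$
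>
> 1. Set $\hat S\leftarrow\emptyset$.
> 2. For $t=1,\dots,T$: set $r\leftarrow y-\sum_{i\in\hat S}f_i$, and add to $\hat S$ the $k_t$ indices $i\notin\hat S$ with largest $\langle f_i,A_tr\rangle$.
> 3. Return $\hat S$.

**Algorithm 1:** Weighted gMP. Ties are broken by index.

The algorithm of Gadzinski & Mocanu has $A_t=I$ and nearly equal batches. The weights cost only $d$ extra multiplications per step.

### 2.2 General Pursuits

Our lower bounds apply to a much larger class.

**Definition.** A *$T$-step pursuit* has fixed readout vectors $g_i^t\in\mathbb R^d$ for $i\in[N]$ and $t\in[T]$. At step $t$, it selects every feature $i$ not selected before whose *margin*

$$\langle g_i^t,Y\rangle+b_i^t-\theta_t\tag{2}$$

is positive. The bias $b_i^t$ may be any function of the sets selected at steps $1,\dots,t-1$. The cutoff $\theta_t$, shared by all features, may be any function of $S$. The output $\hat S$ is the set of all selected features.

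The biases can implement subtraction of codewords, learned lateral inhibition, or any nonlinear feedback from earlier selections. The cutoff can implement top-$k_t$ selection: there are finitely many inputs, so adding $-\epsilon i$ to each bias, for small enough $\epsilon$, breaks ties by index. Hence Algorithm 1 is a pursuit.

The definition makes two restrictions. At each step, a feature reads $Y$ along one direction fixed in advance. Also, a selection is never withdrawn.

## 3 Counting Bounds

Without noise, a Shannon limit cannot constrain $d$: the dictionary $f_i=2^i$ stores every subset in one dimension. A converse has to use the form of the decoder. Ours rests on the following classical fact (Sauer, 1972; Dudley, 1978).

**Lemma 1.** *Let $\psi_1,\dots,\psi_M$ be affine functions on $\mathbb R^D$. As $z$ ranges over $\mathbb R^D$, the number of distinct vectors $(\mathbf 1[\psi_i(z)>0])_{i\le M}$ is at most*

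$$\sum_{j\le D}\binom Mj\le\big(e(1+M/D)\big)^D .$$

So $d\,(\ln N)^{O(1)}$ fixed linear threshold tests reveal only $O(d\ln\ln N)$ nats about a vector in $\mathbb R^d$, whatever its precision.

Before stating our results, we give a heuristic for what a step can do. Suppose that $n$ active features remain unread.

- If $n\ln N\ll d$, a dense random code reads all of them in one step.
- Otherwise, we can hash the features into about $d$ buckets and read those that are alone in their bucket. About $n^2/d$ remain.

The second option squares the load $n/d$. After $T-1$ such steps, the load is $(k/d)^{2^{T-1}}$. A final dense step succeeds if this is below about $1/\ln N$, which gives $d\approx k(\ln N)^\gamma$. Our converse shows that no pursuit has a substantially better third option.

## 4 Main Results

### 4.1 A Dictionary for $T$ Steps

**Proposition 1.** *Assume (1).*

*(a) If $d\ge300\,k(\ln N)^\gamma$, there is a unit-norm dictionary on which weighted gMP with $T$ steps returns $S$ with probability at least $1-2/N$.*

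*(b) If $100k\le d\le100\,k(\ln N)^\gamma$, there is a unit-norm dictionary on which weighted gMP with $T$ steps satisfies*

$$\hat S\subseteq S,\qquad|S\setminus\hat S|\le k\,(100k/d)^{2^T-1}$$

*with probability at least $1-1/N$.*

The useful observation is that "feature $i$ is the only active feature in its bucket" can be tested by a single linear inequality on three coordinates. The proof is in Appendix B.

### 4.2 A Converse for Every Dictionary

**Proposition 2.** *Assume (1), let $d\ge k$, and put $\lambda=k/(10^6\,2^{T+1}d)$. Suppose that*

$$\lambda^{2^{T-1}}\ge\frac{T^2\ln\ln N}{\ln(N/k)}.\tag{3}$$

*Then, for every dictionary $F\in\mathbb R^{d\times N}$ and every $T$-step pursuit,*

$$\mathrm P\Big(\hat S\subseteq S\ \text{ and }\ |S\setminus\hat S|\le d\lambda^{2^T}\Big)\le2\exp\Big(-\frac{k}{2(\ln N)^{12T}}\Big).$$

By (1), the right side is at most $2/\sqrt N$. Dictionaries with $d<k$ are covered by padding with zeros, and randomized schemes are covered by conditioning on their randomness.

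The proof, in Appendix C, shows that a step can at best square the load. Suppose that some step reads almost all of $n$ surviving features, where $n\ln N\gg d\ln\ln N$. We take $L$ independent blocks of survivors, with $L$ a large multiple of $d/n$, and run the decoder on pairs of blocks.

By Lemma 1, a block has far more entropy than these runs can see. We can therefore replace a random half of its survivors without changing any earlier selection, and while barely changing the margins of the other blocks. A replaced feature is no longer active, so its own margin must become nonpositive. Adding up the $L$ replacements gives one vector from which $Ln$ fixed linear tests predict $Ln$ random bits. This contradicts Lemma 1, since $Ln\gg d$.

The two propositions have the following consequences.

**Corollary 1.** *Fix $T\ge1$ and $\eta<1$, and let $(\ln N)^{13T}\le k\le N^\eta$. Let $d_T$ be the least dimension in which some dictionary and some $T$-step pursuit recover $S$ with probability at least $1/2$. There is $c_0=c_0(T,\eta)>0$ such that, for large $N$,*

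$$c_0\,k\Big(\frac{\ln N}{\ln\ln N}\Big)^{2^{1-T}}\le d_T\le\big\lceil300\,k(\ln N)^{2^{1-T}}\big\rceil .$$

*In particular, $H/d_T=(\ln N)^{1-2^{1-T}+o(1)}$.*

**Corollary 2.** *In the same regime, let $100k\le d\le c_0k(\ln N/\ln\ln N)^\gamma$. Consider the least $\epsilon$ for which some dictionary and some $T$-step pursuit achieve $\hat S\subseteq S$ and $|S\setminus\hat S|\le\epsilon k$ with probability at least $1/2$. Up to factors depending only on $T$, it equals $(k/d)^{2^T-1}$.*

Both follow directly, because $\ln(N/k)\ge(1-\eta)\ln N$ implies (3) for $k\le d\le c_0k(\ln N/\ln\ln N)^\gamma$.

**Corollary 3.** *Fix $0<\eta<1$ and an integer $C\ge1000$, and let $k=\lceil N^\eta\rceil$ and $d=Ck$. The least $T$ for which some dictionary and some $T$-step pursuit recover $S$ with probability at least $1/2$ is $(1+o(1))\log_2\ln\ln N$.*

*Proof.* Condition (1) holds for all $T=O(\log\ln\ln N)$. For $T=1+\lceil\log_2\ln\ln N\rceil$ we have $(\ln N)^\gamma\le e$, so Proposition 1 applies.

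Now fix $\epsilon>0$ and let $T\le(1-\epsilon)\log_2\ln\ln N$. Then $2^{T-1}\ln(1/\lambda)=O(T2^T)=o(\ln\ln N)$. The left side of (3) is therefore $(\ln N)^{-o(1)}$, while the right side is $(\ln N)^{-1+o(1)}$. So Proposition 2 applies. $\square$

### 4.3 Comparison with Compressive Sensing

On dense random dictionaries, the standard results for correlation thresholding (Fletcher et al., 2009) and orthogonal matching pursuit (Tropp & Gilbert, 2007) use order $k\ln N$ dimensions. Two steps on a designed dictionary use only order $k\sqrt{\ln N}$.

Peeling reaches $d=O(k)$, but on random hypergraphs it takes $\Theta(\log\log k)$ rounds (Jiang et al., 2014). For $k\approx N^\eta$, Corollary 3 shows that the optimal number of steps is exponentially smaller, because hashing can stop once only about $k/\ln N$ features remain.

Tradeoffs involving rounds are also known in adaptive sensing (Price & Woodruff, 2013). There, each round acquires new measurements. Here the vector is fixed, and a step only computes on it.

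## 5 Is High Precision Necessary?

The dictionary in Proposition 1 packs about $\ln N$ nats into a three-dimensional bucket, so it needs precision that grows with $N$. Wider buckets give a similar gain at a fixed noise level.

For a unit-norm dictionary, the total variance of $Y$ is at most $k$. Suppose that each coordinate receives independent Gaussian noise of variance $k/(d\cdot\mathrm{snr})$, so the ratio of signal variance to noise variance is at most $\mathrm{snr}$. The Shannon limit then allows at most $\frac12\ln(1+\mathrm{snr})$ nats per dimension.

**Proposition 3.** *For each $T$ there is a constant $s_T$ with the following property. Assume (1), $s_T\le\mathrm{snr}\le N^5$, and*

$$d\ge\frac{1500\,k\ln N}{(\ln\mathrm{snr})^{1-\gamma}}.$$

*Then there is a unit-norm dictionary on which weighted gMP with $T$ steps recovers $S$ from the noisy code with probability at least $1-3/N$.*

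For $k\le N^\eta$, two steps therefore read $\Omega(\sqrt{\ln\mathrm{snr}})$ bits per dimension. In particular, they exceed one bit per dimension at a large signal-to-noise ratio that does not depend on $N$. We do not prove that this dependence on $\mathrm{snr}$ is optimal.

## 6 Summary and Conclusions

When the dictionary is designed for the decoder, each additional greedy step takes a square root of the number of dimensions per active feature. Hashing achieves this. No choice of codewords, readout vectors, feedback or cutoffs improves the exponent. The small returns observed on random dictionaries are therefore not a general limitation of greedy decoding.

Our results are asymptotic, and the constants give no advantage at sizes such as $N=2^{20}$ and $k=64$. The bounds on $d_T$ differ by a factor of order $(\ln\ln N)^\gamma$. The converse covers unweighted gMP on every dictionary, but we do not know whether that algorithm can attain it. The converse does not cover decoders that withdraw selections, such as iterative hard thresholding, or that change their readout directions, such as orthogonal matching pursuit.

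## References

R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

A. Broder and A. Karlin. Multilevel adaptive hashing. *SODA*, 1990.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

A. Fletcher, S. Rangan and V. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inf. Theory*, 2009.

C. Gadzinski and D. C. Mocanu. How much information fits in a vector? https://openreview.net/forum?id=Nby4pCPIZI.

S. Ganguly. Counting distinct items over update streams. *Theoretical Computer Science*, 2007.

N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

M. Goodrich and M. Mitzenmacher. Invertible Bloom lookup tables. *Allerton*, 2011.

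M. Ivanitskiy, J. Jasper, E. King and D. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.

J. Jiang, M. Mitzenmacher and J. Thaler. Parallel peeling algorithms. *SPAA*, 2014. arXiv:1302.7014.

X. Li, L. Lin, D. Shi, J. Jiang, J. Gao and A. Han. The ball and the box: Two geometries of computation in superposition. arXiv:2610.11744, 2026.

Y. Ma, D. Baron and D. Needell. Two-part reconstruction with noisy-Sudocodes. *IEEE Trans. Signal Process.*, 2014.

P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse*, 2000.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013. arXiv:1205.3518.

S. Sarvotham, D. Baron and R. Baraniuk. Sudocodes: Fast measurement and reconstruction of sparse signals. *ISIT*, 2006.

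N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.

E. Vompa. High-probability guarantees for linear accessibility in feature superposition. arXiv:2609.09556, 2026.

## A Standard Inequalities

In the appendices, we write $\ell=\ln N$.

**Bounded differences** (McDiarmid, 1989). Let $W$ be a function of $n$ independent variables, and suppose that changing one variable changes $W$ by at most $\kappa$. Then, for $x\ge0$, each of $\mathrm P(W\ge\mathrm EW+x)$ and $\mathrm P(W\le\mathrm EW-x)$ is at most $\exp(-2x^2/(n\kappa^2))$.

**Finite class lemma** (Massart, 2000). For nonempty $\mathcal A\subseteq\{0,1\}^M$ and a vector $\xi$ of independent uniform signs,

$$\mathrm E\max_{\alpha\in\mathcal A}\langle\xi,\alpha\rangle\le\sqrt{2M\ln|\mathcal A|}.$$

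With Lemma 1, this shows that any fixed affine functions $\psi_1,\dots,\psi_M$ of at most $2d$ variables satisfy

$$\mathrm E\max_z\sum_{i\le M}\xi_i\mathbf 1[\psi_i(z)>0]\le\phi(M):=\sqrt{4dM\ln\big(e(1+M/(2d))\big)}.\tag{4}$$

The function $\phi$ is increasing. It is also concave, being a geometric mean of nonnegative concave functions.

## B Proof of Propositions 1 and 3

We build a random dictionary by stacking independent layers of coordinates. The matrix $A_t$ vanishes outside layer $t$. We bound the failure probability for each fixed $S$, and averaging then gives a deterministic dictionary. All codewords will have the same norm, and normalizing them does not change the selections.

### B.1 A Linear Test for Isolation

Let $1\le\beta\le\ell$, $\rho=e^{-\beta}$ and $w=\lceil\ell/\beta\rceil$. By comparing volumes, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^w$ has at least $\rho^{-w}\ge N$ points. Lifting to a hemisphere gives unit vectors $p_1,\dots,p_N\in\mathbb R^{w+1}$ at pairwise distance at least $\rho$.

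A *hashing layer* consists of buckets of $w+2\le4\ell/\beta$ coordinates each. Feature $i$ chooses a bucket uniformly and independently. Its codeword equals $(1,p_i)$ there and vanishes on the other buckets of the layer.

Give the first coordinate of each bucket the weight $1-4/\rho^2$, and the others the weight $4/\rho^2$. An unread active feature $j$ in the bucket of $i$ then contributes

$$1-\frac4{\rho^2}\big(1-\langle p_i,p_j\rangle\big)=1-\frac{2\|p_i-p_j\|^2}{\rho^2}$$

to the score $\langle f_i,A_tr\rangle$. This is $1$ if $j=i$ and at most $-1$ otherwise. So, provided earlier selections were correct, the score of $i$ is $1$ when $i$ is the only unread active feature in its bucket. In every other case it is at most $0$.

### B.2 The Hashing Steps

Let $\ell^{-\gamma}\le\lambda\le1$, and put

$$\nu_t=k2^{-t}\lambda^{2^t-1},\qquad n_t=\lceil\nu_t\rceil,\qquad B_t=\lceil32k2^{-t}/\lambda\rceil .$$

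For $t\le T$ we have $\nu_t\ge k2^{-T}\ell^{-2}\ge1$, so $n_t\le2\nu_t$. If layer $t$ is a hashing layer, give it $B_t$ buckets and set $k_t=n_{t-1}-n_t$. There are at most $33k/\lambda$ buckets in total.

Suppose that the first $t-1$ steps were correct. Then $n_{t-1}$ active features remain, and their set is independent of layer $t$. Let $W$ count those that share a bucket with another. We have

$$\mathrm EW\le n_{t-1}^2/B_t\le\nu_t/2 .$$

Moving one feature changes $W$ by at most $2$. Hence, by (1),

$$\mathrm P(W>\nu_t)\le\exp\big(-\nu_t^2/(8k)\big)\le N^{-3}.$$

If $W\le\nu_t$, at least $k_t$ features have score $1$, and step $t$ is correct. All hashing steps are therefore correct with probability at least $1-1/N$.

For Proposition 1(b), use $T$ hashing layers with $\beta=\ell$ and $\lambda=100k/d$. Each bucket has three coordinates, so we use at most $99k/\lambda\le d$ dimensions. The number of unread features is $n_T\le k\lambda^{2^T-1}$, as required.

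### B.3 The Dense Step

For exact recovery, use $T-1$ hashing layers with $\lambda=\beta^{-\gamma}$. They leave $n=n_{T-1}\le2k/(\beta\lambda)$ features. Let layer $T$ have $d'=\lceil64n\ell\rceil$ coordinates, independent uniform entries $\pm1/\sqrt{d'}$, and weights $1$. Set $k_T=n$.

The interference in each score is $1/d'$ times a sum of at most $nd'$ independent signs. It reaches $1/4$ in a given direction with probability at most $\exp(-d'/(32n))\le N^{-2}$. So, with probability at least $1-1/N$, all unread active features score above $3/4$ and all other features score below $1/4$.

The total dimension is at most

$$\frac{4\ell}{\beta}\cdot\frac{33k}{\lambda}+\frac{128k\ell}{\beta\lambda}+1\le\frac{300\,k\ell}{\beta^{1-\gamma}}.\tag{5}$$

Taking $\beta=\ell$ proves Proposition 1(a). $\square$

### B.4 Noise

For Proposition 3, take $\beta=\frac15\ln\mathrm{snr}$. The assumed $d$ is at least the right side of (5), and in particular $d\ge k\ell/\beta$.

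The arguments above still apply if every score changes by at most $1/4$. Independence from layer $t$ is preserved, because earlier steps use only the earlier layers and their noise.

Before normalization, codewords have squared norm $2T-1$, and $\|A_tf_i\|\le6e^{2\beta}$. In these units, the noise variance is

$$\frac{(2T-1)k}{d\cdot\mathrm{snr}}\le\frac{2T\beta}{\ell e^{5\beta}}\le\frac{e^{-4\beta}}{4000\,\ell}$$

once $s_T$ is large enough. A given score then changes by more than $1/4$ with probability at most $2\exp(-4000\ell/1152)\le2N^{-3}$. A union bound over the $TN$ scores adds at most $1/N$ to the failure probability. $\square$

## C Proof of Proposition 2

Fix a dictionary and a pursuit, and let $\lambda$ be as in Proposition 2. Put $\Lambda=\ln(N/k)$ and $\sigma=\ell^{-6T}$.

Call a $k$-set $S$ *good* if $\hat S\subseteq S$ and $|S\setminus\hat S|\le d\lambda^{2^T}$. Suppose, for a contradiction, that a uniform $k$-set is good with probability $p>2\exp(-k\sigma^2/2)$.

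On a good input, an inactive feature is never selected. Its margin is therefore nonpositive at every step.

### C.1 Reduction to a Single Step

We first pass to independent features and make every run good. Let $\mathcal G\subseteq[N]^k$ consist of all orderings of good sets.

**Lemma 2.** *If $X$ is uniform on $[N]^k$, its expected Hamming distance from $\mathcal G$ is at most $\sigma k$.*

*Proof.* Replace the entries of $X$ that repeat an earlier entry by symbols drawn uniformly, without replacement, from those absent from $X$. The number $W$ of replacements has mean at most $k^2/(2N)$. By symmetry under permutations of $[N]$, the resulting tuple is uniform among tuples with distinct entries, even conditional on $W$. Markov's inequality gives

$$\mathrm P\big(\operatorname{dist}(X,\mathcal G)\le k^2/N\big)\ge p/2 .$$

By bounded differences,

$$\mathrm E\operatorname{dist}(X,\mathcal G)\le k^2/N+\sqrt{(k/2)\ln(2/p)}.$$

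Both terms are at most $\sigma k/2$. $\square$

Using an independent random seed, choose $\bar X$ uniformly among the points of $\mathcal G$ nearest to $X$. Run the pursuit on the set of entries of $\bar X$. We call position $j$ *repaired* if $\bar X_j\ne X_j$. We call it *read by step $t$* if it is not repaired and $X_j$ is selected in one of the first $t$ steps. The law of this procedure is invariant under permutations of the positions.

For $0\le t\le T$, put

$$m_t=2^t\lfloor k/2^T\rfloor,\qquad\delta_t=\tfrac12\ell^{-3(T-t)} .$$

For $u\in[N]^{m_t}$, define its *blocked positions* by

$$\mathcal B_t(u)=\big\{j\le m_t:\ \mathrm P\big(j\text{ is read by step }t\mid(X_1,\dots,X_{m_t})=u\big)\le\delta_t\big\}.$$

Let $n_t$ be the mean of $|\mathcal B_t(u)|$ over uniform $u$.

**Lemma 3** (A step at best squares the load). *For $1\le t\le T$, if $n_{t-1}\ge10^6\,T^2d\ln\ell/\Lambda$, then*

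$$n_t\ge\frac{n_{t-1}^2}{10^6d}.$$

This implies Proposition 2. Nothing is read by step $0$, so $n_0=m_0\ge10^6d\lambda$. Induction gives $n_t\ge10^6d\lambda^{2^t}$ for all $t\le T$, with (3) supplying the hypothesis of Lemma 3 at each step.

Since $\delta_T=1/2$, the expected number of positions not read by step $T$ is at least $n_T/2$. Since $\bar X$ is good, it is also at most $d\lambda^{2^T}+\sigma k$. By (3), $d\lambda^{2^T}\ge k/\ell^2\ge\sigma k$. Thus $n_T\le4d\lambda^{2^T}$, a contradiction.

The rest of this appendix proves Lemma 3.

### C.2 Trials on Pairs of Blocks

Write $m=m_{t-1}$ and $n=n_{t-1}$, and set

$$L=\lceil4000d/n\rceil,\qquad Q=\lfloor\ell/\delta_t\rfloor .$$

The hypothesis gives $10^6k/\ell\le n\le d$ and $L\le4001d/n\le\ell$. It suffices to derive a contradiction from

$$n_t\le n/(100L).\tag{6}$$

Draw independent uniform *blocks* $U_1,\dots,U_{100L}\in[N]^m$. We will later modify the first $L$. The others serve as references.

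A *trial* is a triple $\tau=(a,c,q)$ with $a\in[L]$, $c\in[100L]\setminus\{a\}$ and $q\in[Q]$. Its input is the concatenation of $U_a$, $U_c$ and $k-2m$ fresh uniform symbols. We repair this input using a fresh seed and run the pursuit. Let $\mu^\tau(i)$ be the margin of feature $i$ at step $t$, and let $\theta^\tau$ be the cutoff at that step.

We say that $\tau$ *contains* $a$ and $c$. Each $a\le L$ is contained in at most $K=101LQ$ trials. For large $N$,

$$K\le\ell^{3T},\qquad LK\le d,\qquad K\delta_{t-1}\le0.01,\qquad L(1-\delta_t)^Q\le0.01 .\tag{7}$$

By Lemma 2, the expected total number of repairs in trials containing $a$ is at most

$$K\sigma k\le k/\ell^3.\tag{8}$$

For $a\le L$, let $V_a$ be the set of $j\in\mathcal B_{t-1}(U_a)$ such that, in every trial containing $a$, the $j$th position of block $a$ is neither repaired nor read by step $t-1$.

For $j\le m$ and $c\ne a$, define

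$$\mu_{a,j,c}=\max_q\mu^{(a,c,q)}(U_{a,j}),\qquad\Delta_{a,j}=\max_{c>L}\mu_{a,j,c}.$$

The number $\Delta_{a,j}$ sets the scale on which we measure the margins of $U_{a,j}$. It does not depend on any block $U_c$ with $c\le L$ and $c\ne a$.

For $c\le L$ with $c\ne a$, let $\tau(a,j,c)$ be a trial $(a,c,q)$ attaining $\mu_{a,j,c}$. Let $\tau(a,j,a)$ be a trial $(a,c',q)$ with $c'>L$ attaining $\Delta_{a,j}$. Break ties in a fixed order. In both cases, $\tau(a,j,c)$ contains $c$.

Call the pair $(a,j)$ *clean* if $j\in V_a$ and

$$0<\mu_{a,j,c}\le\Delta_{a,j}\quad\text{for all }c\in[L]\setminus\{a\}.$$

Let $\mathcal C$ be the set of clean pairs.

**Lemma 4.** *Under (6), $0.95Ln\le\mathrm E|\mathcal C|\le Ln$.*

*Proof.* The upper bound holds because $V_a\subseteq\mathcal B_{t-1}(U_a)$. For the lower bound, fix $a$. If $j\in\mathcal B_{t-1}(U_a)$ and $(a,j)$ is not clean, then one of the following occurs, where $c$ ranges over $[L]\setminus\{a\}$.

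1. The position is repaired in a trial containing $a$. By (8), the expected number of such positions is at most $0.01n$.

2. It is read by step $t-1$ in a trial containing $a$. Given $U_a$, this has probability at most $K\delta_{t-1}$, by the definition of $\mathcal B_{t-1}$ and permutation invariance.

3. It belongs to $\mathcal B_t(U_a,U_c)$ for some $c$. The expected number of such positions is at most $Ln_t\le0.01n$.

4. For some $c$, it lies outside $\mathcal B_t(U_a,U_c)$ but is not read by step $t$ in any trial $(a,c,q)$. Given the blocks, this has probability at most $L(1-\delta_t)^Q$.

5. We have $\mu_{a,j,c}>\Delta_{a,j}$ for some $c$. Given $U_a$, the $100L-1$ variables $\mu_{a,j,c'}$ with $c'\ne a$ are independent and identically distributed. So this has probability at most $(L-1)/(100L-1)\le0.01$.

Indeed, if none of the first four occurs, then for each $c$ the feature is selected exactly at step $t$ in some trial $(a,c,q)$, so $\mu_{a,j,c}>0$. By (7), each case accounts for at most $0.01n$ positions in expectation. $\square$

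### C.3 Replacing Half of a Block

Draw uniform signs $\xi_{a,j}$ for $a\le L$ and $j\le m$, independently of each other and of everything above. Put

$$I_a=\{j\in V_a:\xi_{a,j}=1\}.$$

Fix $a\le L$. Condition on the other blocks, the fresh symbols, the seeds and the signs. Then $U_a$ is still uniform, and every trial is a deterministic function of it. Define the *label* of $U_a$ to consist of the following data:

- **(i)** the set $V_a$, and the entries of $U_a$ outside $I_a$;
- **(ii)** the positions and new values of all repairs in trials containing $a$;
- **(iii)** the trials $\tau(a,j,a)$ for $j\in V_a$;
- **(iv)** the sets selected at steps $1,\dots,t-1$ in every trial containing $a$;
- **(v)** for every trial $\tau=(a',a,q)$, every $j\le m$ and every $s\in\{0,\dots,2L\}$, whether $\mu^\tau(U_{a',j})>s\Delta_{a',j}/(2L)$.

Draw the *twin* $\tilde U_a$ uniformly among all elements of $[N]^m$ with the same label as $U_a$. Given the label and the conditioned data, $U_a$ and $\tilde U_a$ are independent and identically distributed.

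Call $j\in I_a$ *retained* if $U_{a,j}=\tilde U_{a,j'}$ for some $j'\in I_a$.

**Lemma 5.** *For each $a\le L$, the expected number of retained positions is at most $0.1n$.*

*Proof.* Call a label *short* if it lists at most $k/\ell$ repairs. By (8) and Markov's inequality, the unconditional probability that the label is not short is at most $\ell^{-2}$.

We count short labels with a given part (i). A repair is specified by a trial, a position and a value, so it has at most $KkN\le N^3$ possibilities. Part (ii) therefore has at most $(1+N^3)^{k/\ell}\le e^{4k}$ possibilities. Part (iii) has at most $K^m$.

Given (i) and (ii), we know every entry of every repaired input containing $a$, except those at $I_a$. The code in each such trial is thus a known vector plus the *same* unknown vector

$$z=\sum_{j\in I_a}f_{U_{a,j}}.$$

Consider a step before $t$, and suppose the selections at earlier steps have been specified. Then all biases at this step are known. Only known entries can be selected, because the input is good and the positions in $I_a$ are not read by step $t-1$. By (2), the selections in all these trials are decided by at most $Kk$ fixed affine functions of $z$ and of the cutoffs at this step. There are at most $d+K\le2d$ variables.

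Likewise, once (iv) is specified, part (v) is decided by at most $Kk(2L+1)$ fixed affine functions of at most $2d$ variables. Here we use that $U_{a',j}$ and $\Delta_{a',j}$ do not depend on $U_a$.

By Lemma 1, each of these $t$ stages has at most

$$\big(e(1+K(L+1))\big)^{2d}\le\ell^{10Td}$$

outcomes. So there are at most $\mathcal N=e^{4k}K^m\ell^{10T^2d}$ short labels with a given part (i). Since $m\le k\le d$, we have $4^m\mathcal N\le\ell^{14T^2d}$ for large $N$.

Put $h=15T^2d\ln\ell/\Lambda$. The entries of $U_a$ at $I_a$ are distinct, since they are unrepaired entries of a tuple in $\mathcal G$. If at least $h$ positions are retained, then at least $h$ entries of $\tilde U_a$ at $I_a$ lie among these at most $k$ values. For a given $U_a$, at most $2^m(k/N)^hN^{|I_a|}$ twins have this property.

Suppose that a label is shared by $R$ blocks. It occurs with probability $RN^{-m}$, and the twin is then uniform among those $R$ blocks. The probability of having this label and retaining at least $h$ positions is therefore at most

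$$2^m(k/N)^hN^{|I_a|-m}.$$

There are at most $2^m$ choices of $V_a$, each of which determines $I_a$. For each, there are at most $N^{m-|I_a|}\mathcal N$ short labels. Summing, the probability of a short label with at least $h$ retained positions is at most

$$4^m\mathcal N(k/N)^h\le\ell^{-T^2d}\le\ell^{-2}.$$

The expected number retained is thus at most $h+2k/\ell^2$. By the hypothesis of Lemma 3, this is at most $0.1n$. $\square$

For each $c\le L$ separately, rerun the trials containing $c$ with $\tilde U_c$ in place of $U_c$. Keep all other blocks, symbols and seeds at their original values. Write $\tilde\mu_c^\tau$ and $\tilde\theta_c^\tau$ for the new margins and cutoff at step $t$, and put

$$v_c=\sum_{j\in I_c}\big(f_{U_{c,j}}-f_{\tilde U_{c,j}}\big).$$

By (i) and (ii), the repaired input changes only at $I_c$, so $v_c$ is subtracted from its code. By (iv), the biases at step $t$ do not change. Hence, for every feature $i$ and every trial $\tau$ containing $c$,

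$$\mu^\tau(i)-\tilde\mu_c^\tau(i)=\langle g_i^t,v_c\rangle-(\theta^\tau-\tilde\theta_c^\tau).\tag{9}$$

### C.4 Predicting Too Many Signs

Introduce a variable $v\in\mathbb R^d$, and a real variable $\omega_{c,\tau}$ for each $c\le L$ and each trial $\tau$ containing $c$. By (7), there are at most $2d$ real variables. For each clean pair $(a,j)$, with $i=U_{a,j}$, define

$$\psi_{a,j}(v,\omega)=\langle g_i^t,v\rangle-\sum_{c\le L}\omega_{c,\tau(a,j,c)}-\frac{\Delta_{a,j}}2 .$$

The set $\mathcal C$ and these affine functions are determined by the original trials. They are therefore independent of the signs $\xi$.

Evaluate all of them at the single point

$$v=\sum_{c\le L}v_c,\qquad\omega_{c,\tau}=\theta^\tau-\tilde\theta_c^\tau,$$

and call the values $\psi^*_{a,j}$. By (9),

$$\psi^*_{a,j}=\sum_{c\le L}\Big(\mu^{\tau(a,j,c)}(i)-\tilde\mu_c^{\tau(a,j,c)}(i)\Big)-\frac{\Delta_{a,j}}2 .\tag{10}$$

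For $c\ne a$, the original margin lies in $(0,\Delta_{a,j}]$ because the pair is clean. By part (v) of the label of $U_c$, the new margin lies in the same grid interval, of length $\Delta_{a,j}/(2L)$. So the terms with $c\ne a$ sum to less than $\Delta_{a,j}/2$ in absolute value.

The term with $c=a$ equals $\Delta_{a,j}-\tilde\mu_a^{\tau(a,j,a)}(i)$. We consider the two values of the sign.

*Suppose $\xi_{a,j}=1$ and $j$ is not retained.* Then $i$ does not occur at $I_a$ in the new repaired input. It does not occur elsewhere either, because the other entries are unchanged and the original repaired input had distinct entries. Thus $i$ is inactive in a good input, and its new margin is nonpositive. The term with $c=a$ is at least $\Delta_{a,j}$, so $\psi^*_{a,j}>0$.

*Suppose $\xi_{a,j}=-1$.* Then $\tilde U_{a,j}=i$. Let $\tilde\Delta_{a,j}$ be the value of $\Delta_{a,j}$ computed with $\tilde U_a$. By (iii), it is attained in the same trial, so the term with $c=a$ is $\Delta_{a,j}-\tilde\Delta_{a,j}$. Hence $\psi^*_{a,j}>0$ is possible only if $\Delta_{a,j}>\tilde\Delta_{a,j}$.

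Given the label and the conditioned data, which determine $V_a$ and $\xi$, these two numbers are exchangeable. Since $\xi_{a,j}$ is independent of $V_a$,

$$\mathrm P\big(j\in V_a,\ \xi_{a,j}=-1,\ \Delta_{a,j}>\tilde\Delta_{a,j}\big)\le\tfrac14\,\mathrm P(j\in V_a).$$

Combining the two cases with Lemmas 4 and 5, and using $\mathrm E|V_a|\le n$, we obtain

$$\mathrm E\sum_{(a,j)\in\mathcal C}\xi_{a,j}\mathbf 1[\psi^*_{a,j}>0]\ \ge\ \tfrac12\mathrm E|\mathcal C|-0.1Ln-\tfrac14Ln\ \ge\ 0.125Ln .$$

On the other hand, condition on the original trials and apply (4). By Jensen's inequality, the same expectation is at most

$$\mathrm E\,\phi(|\mathcal C|)\le\phi(Ln)=Ln\sqrt{\frac{2\ln(e(1+x))}{x}},\qquad x=\frac{Ln}{2d}\ge2000 .$$

The square root is decreasing in $x$ and is below $0.1$ at $x=2000$. This contradiction shows that (6) is false. Therefore

$$n_t>\frac n{100L}\ge\frac{n^2}{10^6d},$$

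which proves Lemma 3 and completes the proof of Proposition 2. $\square$
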